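# SECOND ORDER CONVERGENCE OF A SAFEGUARDED CURVILINEAR TRUNCATED NEWTON METHOD FROM ALMOST EVERY STARTING POINT, WITHOUT NONDEGENERACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lucidi, Rochetich, and Roma proved that a nonmonotone curvilinear linesearch has only second order limit points if its negative curvature directions track the smallest eigenvalue of the Hessian. A Lanczos process started at the gradient cannot guarantee this hypothesis. We remove it for a class of damped and safeguarded truncated Newton directions. We assume a locally Lipschitz Hessian and a compact level set, and we exclude countably many values of the damping parameter and a null set of starting points. Then the iterates cannot converge to a strict saddle point, however degenerate, even if no negative curvature direction is ever computed. For analytic or semialgebraic functions the whole sequence converges to a second order point. For general functions every limit point is a second order point, provided that the Lanczos process is completed, and the curvature it finds is used, at certain control iterations. The method is deterministic and needs $O(n)$ storage.

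**Key words.** truncated Newton method, curvilinear linesearch, Lanczos method, degenerate saddle points, second order convergence

**AMS subject classifications.** 90C30, 65K05

## 1. Introduction

We are concerned with the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $n$ is large. We write $g=\nabla f$ and $H=\nabla^2 f$, with $g_k=g(x_k)$ and $H_k=H(x_k)$, and we suppose throughout that $H$ is locally Lipschitz. A stationary point is called a *second order point* if $H$ is positive semidefinite there, and a *strict saddle* otherwise.

McCormick [14] and Moré and Sorensen [15] obtained second order points by the iteration
$$x_{k+1}=x_k+\alpha_k^2s_k+\alpha_kd_k, \tag{1.1}$$
which combines a Newton-type direction $s_k$ with a negative curvature direction $d_k$. In [7] this iteration was joined to the nonmonotone strategy of [10]. Lucidi, Rochetich, and Roma [13, Theorem 2.1] proved that all limit points of the resulting Algorithm NMC are second order points if, besides standard conditions,
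$$d_k^TH_kd_k\to0\ \text{ and }\ g_k\to0\quad\text{imply}\quad\min\{0,\lambda_{\min}(H_k)\}\to0. \tag{1.2}$$
They compute both directions by a Lanczos process started at the gradient. As they point out [13, Remark 3.1], they can then guarantee (1.2) only if all the Lanczos vectors are stored and the gradient has a component in every eigenspace of $H_k$.

Later work has approached this gap in three ways. The recurrences of [5, 6] remove the storage, but a direction in the Krylov space of the gradient still cannot reveal an eigenspace orthogonal to the gradient. Zeng, Liu, Ouyang, and Milzarek [22] prove that a MINRES-based method avoids strict saddles, assuming the Kurdyka–Łojasiewicz (KL) inequality and a detectability condition on nonpositive curvature. Finally, one can draw random vectors during the run, either in an eigenvalue oracle [20] or, for problems with nondegenerate stationary points, in the initialization of the inner solver [3]. Randomization also yields complexity bounds, which we do not seek.

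For gradient descent, a generic starting point is enough to rule out convergence to strict saddles [12, 18]. Muşat and Boumal extended this to a modified Armijo rule [16] and to varying step sizes [17]. These theorems concern limits, and say nothing about the limit points of a divergent sequence [16, Remark 4]. They also do not apply to a truncated Newton method, whose iteration map is discontinuous and may switch between branches forever, in a manner depending on $x_0$. The difficulty is greatest at a degenerate saddle, where the iterates may converge arbitrarily slowly and no error bound is available.

The aim of this paper is to recover all the conclusions of [13, Theorem 2.1] without (1.2), using only the Krylov space of the gradient. We assume nothing about the projections of the gradient, the rank of the Hessian, or the shape of the stationary set, and $f$ need not be generic. In exchange, the Hessian must be locally Lipschitz, the directions must be damped and safeguarded, and a null set of starting points and countably many damping values are excluded. Thus the theorem of [13] is not a special case of ours. All statements refer to exact arithmetic.

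In section 2 we state the new conditions and the convergence theorem. In section 3 we show how to meet the conditions with $O(n)$ storage. Section 4 contains three examples on the role of the assumptions, and the proof of the theorem is in the appendix.

Several ingredients of the proof are borrowed. Covering the saddles by countably many balls and pulling back null sets comes from [12, 18]. Using a generic scalar parameter to justify the pullback, and a step scale that eventually stops changing, comes from [16]. Rebjock and Boumal [19] exploited, near nonisolated minimizers, the insensitivity of truncated conjugate gradients to gradient components of order $\|g\|^2$. Invariant cones are classical, and the KL argument is that of [1, 2]. The main new step is Lemma A.3, which handles all switching sequences at once by means of cones that widen as the gradient decreases.

## 2. Globalization algorithm

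We restate Algorithm NMC of [13]. The only change is that the stopping test no longer involves the Hessian. To *record* $x_k$ means to set $\ell=k$, $j=j+1$, $f_j=f(x_k)$. The reference value is $f_j^R=\max\{f_i:\max(0,j-M)\le i\le j\}$.

**ALGORITHM NMC.**

*Data:* $x_0$, $\Delta_0\ge0$, $\delta,\sigma\in(0,1)$, $\gamma\in(0,\frac12)$, integers $N\ge1$ and $M\ge0$.

*Step 1.* Set $k=\ell=j=0$, $\Delta=\Delta_0$, $f_0=f(x_0)$.

*Step 2.* If $g_k=0$, stop. Otherwise compute $s_k$ and $d_k$.

*Step 3.* If $k>\ell$, and either $k=\ell+N$ or $\|s_k\|+\|d_k\|>\Delta$, make the following test. If $f(x_k)<f_j^R$, record $x_k$; if not, discard $x_{\ell+1},\dots,x_k$, set $k=\ell$, and go to Step 5.

*Step 4.* If $\|s_k\|+\|d_k\|\le\Delta$, apply (1.1) with $\alpha_k=1$, set $k=k+1$ and $\Delta=\delta\Delta$, and go to Step 2.

*Step 5.* Let $\alpha_k$ be the largest of $1,\sigma,\sigma^2,\dots$ such that
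$$f(x_k+\alpha_k^2s_k+\alpha_kd_k)\le f_j^R+\gamma\alpha_k^2\left[g_k^Ts_k+\tfrac12d_k^TH_kd_k\right].$$
Apply (1.1), set $k=k+1$, record $x_k$, and go to Step 2.

By $\{x_k\}$ we mean the sequence of points that are not discarded.

At a point with $g\ne0$, let $V_i$ be the orthonormal Lanczos basis of $\mathcal K_i=\operatorname{span}\{g,Hg,\dots,H^{i-1}g\}$, defined as long as $\dim\mathcal K_i=i$, and let $T_i=V_i^THV_i$. When $T_i$ is nonsingular, put
$$s^{(i)}=-V_iT_i^{-1}V_i^Tg,\qquad r^{(i)}=g+Hs^{(i)},\qquad r^{(0)}=g.$$
Let $\mu(x)$ be the smallest eigenvalue of $H(x)$ whose eigenspace is not orthogonal to $g(x)$. It may be positive when $\lambda_{\min}(H(x))$ is negative.

Fix $\varepsilon>0$, $\theta\in(0,1]$, and $c\ge1$. For a damping parameter $\kappa\ge0$ we use the directions
$$s_k=\omega(x_k)\tilde s_k,\qquad d_k=\omega(x_k)\tilde d_k,\qquad\omega(x)=\frac1{1+\kappa\|g(x)\|}. \tag{2.1}$$

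**CONDITION A.** There is a bounded nondecreasing sequence $\{\Lambda_k\}$ of powers of two with $g_k^TH_kg_k\le\Lambda_k\|g_k\|^2$. There are forcing terms $\eta_k\in[0,1)$ that tend to zero if $g_k\to0$. At each iteration one of the following holds.

(i) *Gradient step:* $\tilde s_k=-g_k/\Lambda_k$.

(ii) *Lanczos step:* $\tilde s_k=s^{(m)}$ where, for some $p\ge m\ge1$, the eigenvalues of $T_p$ lie in $[\varepsilon,\Lambda_k]$ and
$$\|r^{(m)}\|\le\eta_k\|g_k\|<\|r^{(i)}\|\quad(0\le i<m), \tag{2.2}$$
$$\min\{\|r^{(p)}\|,\|g_k\|^2\}\le c\,\eta_k\|g_k\|^{1+\theta}. \tag{2.3}$$

The rule that chooses between (i) and (ii) is arbitrary. Condition (2.2) is the usual truncation rule. If $\eta_k=0$ or $c\eta_k\ge\min\{1,\|g_k\|^{1-\theta}\}$, then (2.3) holds automatically with $p=m$. For other forcing terms, (2.3) asks that the Lanczos process be continued to a somewhat tighter tolerance.

The second condition involves a set $J$ of *control iterations*. We say that the control is *off* if $J$ is taken to be empty. We say that it is *on* if we fix numbers $0<\tau_1<\tau_2<\cdots$ with $\tau_i\to\infty$ and $\tau_{i+1}-\tau_i\to0$, and take
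$$J=\{k: S_{k-1}<\tau_i\le S_k\text{ for some }i\},\qquad S_k=\sum_{l=0}^k\|g_l\|.$$
In this case $J$ is finite exactly when $\sum_k\|g_k\|<\infty$.

**CONDITION B.** There is a countable family $\mathcal D$ of Lipschitz maps $\mathbb R^n\to\mathbb R^n$, fixed independently of $\kappa$ and $x_0$, such that each $\tilde d_k$ equals $D(x_k)$ for some $D\in\mathcal D$. For all $k$,
$$g_k^Td_k\le0,\qquad s_k^TH_kd_k\le0,\qquad\|d_k\|^{5/2}\le-c\,d_k^TH_kd_k. \tag{2.4}$$
For $k\notin J$, either $d_k=0$ or $d_k^TH_kd_k\le-\varepsilon$. If $J$ is infinite, then along $J$
$$d_k^TH_kd_k\to0\ \text{ and }\ g_k\to0\quad\text{imply}\quad\min\{0,\mu(x_k)\}\to0. \tag{2.5}$$

Neither condition mentions $\lambda_{\min}(H_k)$. With the control off, $d_k\equiv0$ satisfies Condition B.

Recall that $f$ has the *KL property* if for each stationary point $x_*$ there is a continuous, concave, increasing function $\varphi$ on some interval $[0,a)$, of class $C^1$ on $(0,a)$ and with $\varphi(0)=0$, such that
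$$\varphi'(f(x)-f(x_*))\,\|g(x)\|\ge1$$
for all $x$ near $x_*$ with $f(x)>f(x_*)$. Real analytic functions and semialgebraic functions have this property [1, 11].

**THEOREM 2.1.** *Let $H$ be locally Lipschitz. There is a countable set $E\subset[0,\infty)$ such that, for each $\kappa\in[0,\infty)\setminus E$, there is a Lebesgue null set $Z\subset\mathbb R^n$ with the following property. Suppose that $x_0\notin Z$, that $\Omega_0=\{x:f(x)\le f(x_0)\}$ is compact, and that the directions (2.1) satisfy Conditions A and B. Then Algorithm NMC either stops at a second order point or generates an infinite sequence for which the following statements hold.*

*(a) The sequence is bounded. Every limit point lies in $\Omega_0$, is stationary, and is not a local maximizer. If the sequence converges, its limit is a second order point. If the control is on, every limit point is a second order point, whether or not the sequence converges.*

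*(b) If $f$ has the KL property, or if the set of stationary points in $\Omega_0$ is totally disconnected (for instance, finite or countable), then the sequence converges to a second order point. In the KL case, $J$ is finite and $d_k=0$ for all large $k$.*

*(c) If $H$ is nonsingular at some limit point, then the sequence converges to a strict local minimizer.*

Assertions (b) and (c) hold with the control on or off. The sets $E$ and $Z$ depend neither on the forcing terms nor on the rule that selects the kind of step.

## 3. Computation of the search directions

We first collect the standard properties of the Lanczos process that we need; see [8, 21].

**THEOREM 3.1.** *Let $g\neq0$.*

*(i) Suppose that the eigenvalues of $T_p$ lie in $[\varepsilon,\Lambda]$, and let $1\le i\le p$. Then so do those of $T_i$, and*
$$s^{(i)}=-q_i(H)g,\qquad r^{(i)}=R_i(H)g,\qquad R_i(\lambda)=1-\lambda q_i(\lambda)=\det(I-\lambda T_i^{-1}).$$
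*Moreover, $r^{(i)}\perp\mathcal K_i$, and $r^{(0)},\dots,r^{(i-1)}$ form an orthogonal basis of $\mathcal K_i$. The vectors $s^{(i)}$ are the conjugate gradient iterates and obey short recurrences.*

*(ii) The process ends after at most $n$ steps. The smallest eigenvalue of the last matrix $T_i$ is $\mu(x)$. If that matrix is nonsingular, the last residual is zero.*

The directions can be computed as follows, starting from $\Lambda_{-1}=1$ and using any forcing terms allowed by Condition A.

- **Lanczos iterations.** At each inner iteration test whether $T_i-\varepsilon I$ is positive definite, which takes one new pivot. Keep the first iterate $s^{(m)}$ with $\|r^{(m)}\|\le\eta_k\|g_k\|$. Stop at the first $p\ge m$ satisfying (2.3), or as soon as the test fails. Obtain $\Lambda_k$ by doubling $\Lambda_{k-1}$, if necessary, until it is at least $\|T_i\|_\infty$ for the last matrix formed.

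- **Direction $s_k$.** If the test failed, take a gradient step. Otherwise take the Lanczos step $s^{(m)}$.

- **Direction $d_k$.** If $k\notin J$, set $\tilde d_k=0$. If $k\in J$, complete the Lanczos process and compute $\mu=\mu(x_k)$. If $\mu\ge0$, set $\tilde d_k=0$. If $\mu<0$, use a gradient step for $s_k$ and set $\tilde d_k=\mu^2v$, where $v$ is the corresponding unit Ritz vector with $g_k^Tv<0$. This vector is assembled in a second Lanczos pass, as in [9].

**PROPOSITION 3.2.** *If $\Omega_0$ is compact, this scheme satisfies Conditions A and B and needs $O(n)$ storage. If in addition $x_k\to x_*$ and $\lambda_{\min}(H(x_*))>\varepsilon$, then*
$$\|g_{k+1}\|\le\eta_k\|g_k\|+O(\|g_k\|^2).$$
*In that case the convergence is superlinear, and it is quadratic if $\eta_k=O(\|g_k\|)$.*

*Proof.* The inner loop ends by Theorem 3.1(ii). It stores a fixed number of vectors and one tridiagonal matrix. Recorded points lie in $\Omega_0$, and all other iterates lie within distance $N\Delta_0$ of $\Omega_0$. Since $\|T_i\|_\infty\le3\|H_k\|$, the sequence $\{\Lambda_k\}$ is bounded, and Condition A holds.

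If $\tilde d_k\ne0$, then $\tilde d_k^TH_k\tilde d_k=\mu^5=-\|\tilde d_k\|^{5/2}$ and $g_k^TH_kv=\mu g_k^Tv>0$. This gives (2.4) and (2.5).

The vector $\mu^2v$ is a semialgebraic function of $(g,H)$. A semialgebraic map is $C^1$ on each of finitely many manifolds that partition its domain, so the domain is a countable union of sets on which the map is Lipschitz. The map $x\mapsto(g(x),H(x))$ is Lipschitz on balls, and a Lipschitz map on a subset of $\mathbb R^n$ has a Lipschitz extension to $\mathbb R^n$. Together with the zero map, this provides $\mathcal D$.

Near a point with $\lambda_{\min}(H(x_*))>\varepsilon$, every step is a Lanczos step and $d_k=0$. By Lemma A.1, $\alpha_k=1$ for large $k$. Taylor's formula then gives $g_{k+1}=r^{(m)}+O(\|g_k\|^2)$. ∎

*Remark 3.1.* At a gradient step with $k\notin J$, one may also use the Ritz direction that [13] builds from a few stored Lanczos vectors, provided that $d_k^TH_kd_k\le-\varepsilon$ and (2.4) hold. Theorem 2.1 covers this option but does not depend on it.

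## 4. Examples

**Example 4.1 (the set $Z$ is needed).** Let $f(x,y)=x^2+(y^2-1)^2$. From a point on the axis $y=0$, the scheme of section 3 never leaves that axis. By Lemma A.1 it stops at, or converges to, the strict saddle $(0,0)$.

**Example 4.2 (the set $E$ is needed).** We adapt an idea of [16, Remark 6]. Given $\kappa\ge0$, define $\phi$ on $[1,2]$ by $\phi e^{\kappa\phi}=x$. Logarithmic differentiation gives $\phi/[\phi'(1+\kappa\phi)]=x$. Take a smooth coercive $f:\mathbb R\to\mathbb R$ with $f'=\phi$ on $[1,2]$, $f(1)=2$, and $f(x)=-x^2$ near $0$. Let $\varepsilon<\min\phi'$.

For every $x_0\in(1,2)$ the scheme gives $s_0=-x_0$ and $d_0=0$. The unit step is accepted because $\gamma\phi(x_0)x_0<2\le f(x_0)$. Thus an interval of starting points is sent to a strict saddle, and any prescribed $\kappa$ is exceptional for some $f$.

**Example 4.3 (the sign of the Ritz values matters).** The scheme of [13] allows Newton directions computed from an indefinite $T_m$, and seeks negative curvature only among $L$ stored vectors. Suppose accordingly that Condition A is relaxed so that only the *moduli* of the eigenvalues of $T_p$ must lie in $[\varepsilon,\Lambda_k]$. Let the control be off, $\varepsilon<1$, $n=L+1$, and $\eta_k=\min\{\frac12,\|g_k\|\}$. Let $f$ be smooth and coercive, and equal to $\frac12x^THx$ on the unit ball, where $H=\operatorname{diag}(1,\dots,L,-1)$.

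Near $(1,\dots,1,0)$ there is an open cone of vectors $g$ with no zero component, with $T_L$ positive definite, and with $g^TH^{-1}g>0$. For these gradients the stored vectors show no negative curvature, so $d_k=0$. The ratios $\|r^{(i)}\|/\|g\|$, $i<n$, are positive and constant along rays. Hence, for small $x_0$ with $g_0$ in the cone, (2.2) selects $m=n$ at every iteration, the unit step passes all tests, and
$$x_{k+1}=(1-\omega(x_k))x_k.$$
For every $\kappa>0$, the iterates converge quadratically to the saddle from an open set of starting points.

## 5. Conclusions

For the directions considered here, a locally Lipschitz Hessian and a generic choice of $\kappa$ and $x_0$ can replace hypothesis (1.2), at degenerate and nonisolated saddles as well as at regular ones. For KL functions with a compact level set, negative curvature directions are then unnecessary for second order convergence.

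The result gives no bound on the time spent near a saddle, and we report no numerical experiments. We have not determined whether (2.3) can be dropped, or whether the gradient step can be replaced by the last conjugate gradient iterate.

## Appendix

We prove five lemmas and then Theorem 2.1. The letter $C$ denotes a constant that may change from line to line. The backward induction in the first lemma follows [10, 13].

**LEMMA A.1.** *Let $\kappa\geq0$ and $x_0$ be arbitrary. Suppose that $\Omega_0$ is compact, Conditions A and B hold, and the algorithm does not stop. Then $\{x_k\}$ is bounded, $g_k,s_k,d_k\to0$, and $f(x_k)$ tends to a limit $f_*\le f(x_0)$. There is $c_0>0$ such that, for all large $k$,*
$$\alpha_k=1,\qquad f(x_{k+1})\le f(x_k)-c_0\|g_k\|^2,\qquad d_k=0\ \text{ if }k\notin J. \tag{A.1}$$

*Proof.* Put $\pi_k=-g_k^Ts_k-\frac12d_k^TH_kd_k>0$. Recorded points lie in $\Omega_0$ and the others lie within $N\Delta_0$ of it, so $\{x_k\}$ is bounded. By (2.4), so is $\{d_k\}$. For both kinds of step there is a constant $c_1>0$ with
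$$\|s_k\|\le C\|g_k\|,\qquad -g_k^Ts_k\ge c_1\|g_k\|^2,\qquad s_k^TH_ks_k\le-g_k^Ts_k,\qquad \pi_k\ge c_1(\|g_k\|^2+\|d_k\|^{5/2}). \tag{A.2}$$

Taylor's formula gives $f(x_k+\alpha^2s_k+\alpha d_k)\le f(x_k)-\alpha^2\pi_k+C\alpha^3$ for $\alpha\in[0,1]$. A linesearch starts at the last recorded point, where $f(x_k)\le f_j^R$. It therefore ends with $\alpha_k\ge\min\{1,\pi_k/C\}$. In particular, infinitely many points are recorded. Since $f_{j+1}<f_j^R$, the sequence $\{f_j^R\}$ is nonincreasing. Let $f_*$ be its limit.

The recorded points with indices $j$ and $j+1$ are joined either by one linesearch step or by at most $N$ applications of Step 4. Let $\zeta_j$ be the sum of $\|g_k\|+\|d_k\|$ over these iterations. We claim that if $f_{j+1}\to f_*$ along a sequence of indices $j\to\infty$, then $\zeta_j\to0$ and $f_j\to f_*$ along that sequence.

For applications of Step 4, $\zeta_j\to0$ follows from (A.2), since each of them multiplies $\Delta$ by $\delta$. For linesearch steps we have $\gamma\alpha_k^2\pi_k\le f_j^R-f_{j+1}\to0$, so $\pi_k\to0$ and again $\zeta_j\to0$. Uniform continuity of $f$ on bounded sets then gives $f_j\to f_*$, which proves the claim.

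For each $j$ choose $j'\in\{j+1,\dots,j+M+1\}$ with $f_{j'}=f^R_{j+M+1}$. Apply the claim successively to $j'-1,\dots,j'-M-1$. One of these indices is $j$, so $\zeta_j\to0$ and $f_j\to f_*$ along all indices. Hence $g_k,s_k,d_k\to0$ and $f(x_k)\to f_*$.

Finally, (2.4) and (A.2) give
$$f(x_k+s_k+d_k)-f(x_k)\le-\tfrac12\pi_k+C(\|g_k\|^3+\|d_k\|^3)\le-\gamma\pi_k$$
for large $k$. This proves the first two assertions in (A.1). The third follows from Condition B and $d_k\to0$. ∎

For the next two lemmas, fix $\kappa\ge0$ and a power of two $\Lambda$. Let $\eta\in(0,\frac12]$, and let $x$ be a point with $g\neq0$. The step of *type* $0$ is $x^+=x-\omega g/\Lambda$, and it is always *admissible*. The step of type $m\in\{1,\dots,n\}$ is $x^+=x+\omega s^{(m)}$. It is admissible if, for some $p\ge m$, the eigenvalues of $T_p$ lie in $[\varepsilon,\Lambda]$ and
$$\|r^{(m)}\|\le\min\{\eta\|g\|,\rho\},\qquad\min\{\|r^{(p)}\|,\|g\|^2\}\le c\|g\|^\theta\rho,\qquad\text{where }\rho=\min_{0\le i<m}\|r^{(i)}\|. \tag{A.3}$$

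Every admissible step has the form $x^+=x-\omega q(H)g$, where $R(\lambda)=1-\lambda q(\lambda)$ is nonconstant and has all its roots in $[\min\{\varepsilon,\Lambda\},\Lambda]$. For a polynomial $h$, let $|h|$ be the sum of the moduli of its coefficients. Then $|q|$ and $|R|$ are bounded in terms of $n,\varepsilon,\Lambda$. Bars will denote quantities at a second point $\bar x$, and $e=\bar x-x$.

**LEMMA A.2.** *Let $B_0$ be a closed ball. There is a constant $C$, independent of $\eta$, such that if the same type $m\ge1$ is admissible at $x,\bar x\in B_0$, then $h=\bar q-q$ satisfies*
$$\|h(H)g\|\le C\|e\|,\qquad|h|\le C\|e\|/\rho.$$

*Proof.* For every polynomial $\psi$ of degree at most $n$,
$$\|\psi(\bar H)\bar g-\psi(H)g\|\le C|\psi|\,\|e\|. \tag{A.4}$$
Put $y=h(H)g\in\mathcal K_m$ and $\bar y=h(\bar H)\bar g\in\bar{\mathcal K}_m$.

Suppose first that $\rho\ge\bar\rho$. Write $h=\sum_{i<m}a_iR_i$, with $R_0=1$. Then $y=\sum_{i<m} a_ir^{(i)}$ is an orthogonal sum, so $|a_i|\le\|y\|/\rho$ and $|h|\le C\|y\|/\rho$.

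We have $Hy=r^{(m)}-\bar R(H)g$, $y\perp r^{(m)}$, and $\bar y\perp\bar r^{(m)}$. Therefore
$$\varepsilon\|y\|^2\le y^THy=y^T\big(\bar r^{(m)}-\bar R(H)g\big)+(\bar y-y)^T\bar r^{(m)}.$$
By (A.4) and $\|\bar r^{(m)}\|\le\bar\rho\le\rho$, the right side is at most $C\|y\|\|e\|+C|h|\,\|e\|\rho\le C\|y\|\|e\|$. Both bounds follow.

If $\bar\rho>\rho$, exchanging the two points gives $\|\bar y\|\le C\|e\|$ and $|h|\le C\|e\|/\bar\rho\le C\|e\|/\rho$. Since $|h|\le C$, (A.4) also gives $\|y\|\le C\|e\|$. ∎

**LEMMA A.3.** *Let $x_*$ be any strict saddle. There are $\eta\in(0,\frac12]$ and an open ball $B$ centered at $x_*$ with the following property. The set $X$ of points that start an infinite sequence of admissible steps remaining in $B$ is a Borel null set.*

*Proof.* Call such a sequence a *trapped orbit*. All its points belong to $X$. Admissibility is a Borel condition and there are finitely many types. By König's lemma, $x\in X$ exactly when $x$ starts arbitrarily long finite admissible sequences in $B$. Hence $X$ is Borel.

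*Step 1: the splitting.* Let $A(x)=I-H(x)/\Lambda$. The matrix $A(x_*)$ has an eigenvalue greater than $1$. Choose $b\in(0,1)$ such that none of its eigenvalues has modulus in $(1,1+4b]$. Put $\nu=b/5$, so that
$$(1+3\nu)^2\le1+2b. \tag{A.5}$$
Choose a closed ball $B_0$ about $x_*$ on which $\|g\|\le1$ and every eigenvalue of $A(x)$ has modulus at most $1+\nu$ or at least $1+3b$. Let $P(x)$ be the orthogonal spectral projector for the second group, and let $Q=I-P$. Because of the spectral gap, $P$ is Lipschitz on $B_0$.

An eigenvalue $\lambda$ of $H$ on the range of $P$ satisfies $\lambda<0$ or $\lambda>2\Lambda$. For every $a\in(0,\Lambda]$ we then have $|1-\lambda/a|\ge|1-\lambda/\Lambda|\ge1+3b$. Consequently,
$$\|R(H)Py\|\ge(1+3b)\|Py\|\qquad(y\in\mathbb R^n) \tag{A.6}$$
for every nonconstant polynomial $R$ with $R(0)=1$ and all roots in $(0,\Lambda]$.

The constants $C_1,C_2,C_3,K$ below depend neither on $\eta$ nor on $B\subset B_0$. Put $w_0=(1+3\nu)/(1+2b)<1$. We choose $\eta$ so that
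$$2C_2(2\eta)^{\theta/2}\le1,\qquad w_0+2n\eta<1. \tag{A.7}$$
We then take $B$ small enough for the finitely many requirements that follow. This is possible because $\sup_B\|g\|\to0$ as $B$ shrinks.

*Step 2: one trapped orbit.* Let $z=\|Pg\|$. An admissible step within $B$ satisfies $\|x^+-x\|\le C\|g\|$ and $g^+=R(H)g+O(\|g\|^2)$. By (A.6), there is $C_1$ such that
$$z^+\ge(1+3b)z-C_1\|g\|^2,\qquad\|g^+\|\le C_1\|g\|,$$
and
$$\|g^+\|\le\begin{cases}(1+\nu)\|g\|+C_1z+C_1\|g\|^2&\text{for type }0,\\ \eta\|g\|+C_1\|g\|^2&\text{for type }m\ge1.\end{cases}$$

Let $K=C_1/b$, and suppose that $z>K\|g\|^2$ at some point of a trapped orbit. Then $z^+\ge(1+2b)z$. We check that $z^+>K\|g^+\|^2$ when $B$ is small. If $C_1z\le\nu\|g\|$, then $\|g^+\|\le(1+3\nu)\|g\|$, and the inequality follows from (A.5). Otherwise,
$$K\|g^+\|^2\le KC_1^2\|g\|^2\le\nu\|g\|/C_1<z\le z^+.$$
By induction $z$ grows geometrically along the orbit, which is impossible in $B$. Hence, along every trapped orbit,
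$$z\le K\|g\|^2,\qquad\|g^+\|\le\begin{cases}(1+3\nu)\|g\|&\text{for type }0,\\2\eta\|g\|&\text{for type }m\ge1.\end{cases} \tag{A.8}$$
For type $m\ge1$, (A.6) applied to $R_p$ also gives $z\le\|r^{(p)}\|$. With (A.3) and (A.8), this yields
$$z\le c\max\{1,K\}\,\|g\|^\theta\rho. \tag{A.9}$$

*Step 3: two trapped orbits.* For $x,\bar x\in X$ put $u=\|P(x)e\|$ and $v=\|Q(x)e\|$. The eigenvalues of $H$ on the range of $P$ have modulus at least $3b\Lambda$, and
$$PHe=\bar P\bar g-Pg+(P-\bar P)\bar g+O(\|e\|^2).$$
Using (A.8) at both points and $\|\bar g\|\le\|g\|+C\|e\|$, we obtain
$$u\le C_3(\|g\|^2+\|e\|^2). \tag{A.10}$$

Now suppose that $\|e\|\le\|g\|$ and that trapped orbits from $x$ and $\bar x$ begin with steps of the same type. Let $h=\bar q-q$, which is zero for type $0$. Since $\bar g-g=He+O(\|e\|^2)$ and $\|\bar g\|\le C\|g\|$,
$$\bar q(\bar H)\bar g-q(H)g=\bar q(H)He+h(H)g+O(\|g\|\|e\|).$$
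By Lemma A.2 this vector is $O(\|e\|)$. Also, $1-\bar\omega=O(\|g\|)$ and $\bar\omega-\omega=O(\|e\|)$. It follows that
$$e^+=\bar R(H)e-h(H)g+O(\|g\|\|e\|).$$
Lemma A.2 and (A.9) give $\|Ph(H)g\|\le C|h|z\le C\|g\|^\theta\|e\|$. Since $P^+-P=O(\|g\|)$, we conclude from (A.6) that
$$\|e^+\|\le C_2\|e\|,\qquad u^+\ge(1+3b)u-C_2\|g\|^\theta\|e\|. \tag{A.11}$$
For type $0$, where $\bar R(H)=A(x)$, we also have
$$v^+\le(1+\nu)v+C_2\|g\|^\theta\|e\|. \tag{A.12}$$

*Step 4: an invariant cone.* Let $t=\|g\|^{-\theta/2}\ge1$. We show that a common step of two trapped orbits preserves the property
$$\|e\|\le\|g\|\quad\text{and}\quad v\le tu. \tag{A.13}$$
Under (A.13) we have $\|e\|\le2tu$. For small $B$ this gives $C_2\|g\|^\theta\|e\|\le2C_2\|g\|^{\theta/2}u\le\nu u$, and so
$$u^+\ge(1+2b)u. \tag{A.14}$$

For type $0$, (A.8) gives $t\le(1+3\nu)t^+$. By (A.12), (A.5), and (A.14),
$$v^+\le(1+2\nu)tu\le(1+3\nu)^2t^+u\le t^+u^+.$$
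For type $m\ge1$, (A.8) gives $t\le(2\eta)^{\theta/2}t^+$. By (A.11), (A.7), and (A.14),
$$v^+\le2C_2tu\le t^+u^+.$$

It remains to bound $\|e^+\|$. For small $B$,
$$C_3\|e^+\|^2\le C_3C_2^2\|e\|^2\le2C_3C_2^2\|g\|\,tu\le\tfrac12u^+.$$
Thus (A.10), applied to the new pair of points, gives $u^+\le2C_3\|g^+\|^2$. Therefore, again for small $B$,
$$\|e^+\|\le2t^+u^+\le4C_3\|g^+\|^{2-\theta/2}\le\|g^+\|,$$
and (A.13) is preserved.

Put $w_m=2\eta$ for $m\ge1$. By (A.8) and (A.14), under (A.13) a common step of type $m\in\{0,\dots,n\}$ satisfies
$$\frac u{\|g\|}\le w_m\frac{u^+}{\|g^+\|}. \tag{A.15}$$

*Step 5: summing over the switching sequences.* Let $\xi$ be a unit vector in the range of $P(x_*)$. For small $B$ we have $\|Q(x)\xi\|\le\|P(x)\xi\|$ on $B$. Fix a line parallel to $\xi$. Since $g\ne0$ on $X$, the intersection of this line with $X$ is a countable union of sets $U$ with $\operatorname{diam}U\le\inf_U\|g\|$. Any two points of such a set satisfy (A.13) and $\|e\|\le2u$.

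For a word $(m_1,\dots,m_l)\in\{0,\dots,n\}^l$, consider the points of $U$ having a trapped orbit whose first $l$ steps are of these types. For any two of them, (A.13) persists through the $l$ steps, so $u/\|g\|\le1$ at the end. By (A.15) and $\|g\|\le1$, their distance is at most $2w_{m_1}\cdots w_{m_l}$. These subsets cover $U$, so the one-dimensional outer measure of $U$ is at most
$$2\sum_{m_1,\dots,m_l}w_{m_1}\cdots w_{m_l}=2(w_0+2n\eta)^l.$$
By (A.7) this tends to zero as $l\to\infty$. Thus $X$ meets every line parallel to $\xi$ in a null set, and Fubini's theorem completes the proof. ∎

**LEMMA A.4.** *Let $x_*$ be a strict saddle and $\lambda_*=\lambda_{\min}(H(x_*))$. There are an open ball $B'$ centered at $x_*$ and a Borel null set $Y$ such that $g(x)\ne0$ and $\mu(x)\le\lambda_*/2$ for all $x\in B'\setminus Y$.*

*Proof.* Let $\Pi(x)$ be the spectral projector of $H(x)$ for the eigenvalues that tend to $\lambda_*$ as $x\to x_*$. On a small ball $B'$, $\Pi$ is Lipschitz and these eigenvalues are at most $\lambda_*/2$. It suffices to show that the relatively closed set $Y=\{x\in B':\Pi(x)g(x)=0\}$ is null.

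Let $x,\bar x\in Y$, with $e$ parallel to a fixed unit vector in the range of $\Pi(x_*)$. Then $\Pi He=(\Pi-\bar\Pi)\bar g+O(\|e\|^2)$. For small $B'$ this gives
$$\tfrac14|\lambda_*|\,\|e\|\le C(\|\bar g\|+\|e\|)\|e\|\le\tfrac18|\lambda_*|\,\|e\|,$$
so $e=0$. By Fubini's theorem, $Y$ is null. ∎

**LEMMA A.5.** *Let $G:\mathbb R^n\to\mathbb R^n$ be Lipschitz, and define $F_\kappa(x)=x+G(x)/(1+\kappa\|g(x)\|)$ on the open set $\{g\ne0\}$. For all but countably many $\kappa\ge0$, the preimage under $F_\kappa$ of every Borel null set is null.*

*Proof.* By Rademacher's theorem, $G$ is differentiable almost everywhere. At such a point,
$$DF_\kappa=I+\omega\,DG-\kappa\omega^2\,G\,(\nabla\|g\|)^T,$$
which tends to $I$ as $\kappa\to\infty$. Hence $(1+\kappa\|g\|)^{2n}\det DF_\kappa$ is a nonzero polynomial in $\kappa$ of degree at most $2n$.

Let $\Sigma_\kappa$ be the set of these points at which $\det DF_\kappa=0$. Each point lies in at most $2n$ of the sets $\Sigma_\kappa$. Within any ball, the measures of finitely many of them therefore add up to at most $2n$ times the measure of the ball. So only countably many $\Sigma_\kappa$ have positive measure.

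For every other $\kappa$ and every Borel null set $W$, the area formula for locally Lipschitz maps [4] gives
$$\int_{F_\kappa^{-1}(W)}|\det DF_\kappa|\,dx=\int_W\#F_\kappa^{-1}(y)\,dy=0.$$
The integrand on the left is positive almost everywhere, so $F_\kappa^{-1}(W)$ is null. ∎

**Proof of Theorem 2.1.** We first construct $E$ and $Z$. Each $s^{(m)}$ is a locally Lipschitz function of $x$ on the open set where $\dim\mathcal K_m=m$ and $T_m$ is positive definite. It therefore agrees locally with members of a countable family of Lipschitz maps on $\mathbb R^n$, and so does $g$. There are countably many possible values of $\Lambda_k$ and $\alpha_k$. By Condition B, every iteration thus has the form
$$x_{k+1}=x_k+\omega(x_k)G(x_k), \tag{A.16}$$
with $G$ in a countable family of Lipschitz maps independent of $\kappa$ and $x_0$. Let $E$ be the union of their exceptional sets in Lemma A.5, and fix $\kappa\notin E$.

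For each power of two $\Lambda$, cover the strict saddles by countably many balls $B$ from Lemma A.3. Cover them also by countably many balls $B'$ from Lemma A.4. Let $W$ be the union of all the corresponding sets $X$ and $Y$. It is a Borel null set, and by Lemma A.4 it contains every strict saddle.

Let $Z$ be the union of $W$ and its preimages under all finite compositions of the maps (A.16). By Lemma A.5, $Z$ is null. If $x_0\notin Z$, no iterate belongs to $W$. In particular, the algorithm can stop only at a second order point. Suppose from now on that it does not stop.

(a) By Lemma A.1, the sequence is bounded and every limit point is stationary, with value $f_*\le f(x_0)$. By (A.1), $f(x_k)>f_*$ for all large $k$, so no limit point is a local maximizer. For the second order assertions we distinguish two cases.

*Case 1: $J$ is finite.* Then $d_k=0$, $\alpha_k=1$, and $\Lambda_k$ equals a constant $\Lambda$ for all large $k$. Suppose that $x_k$ converges to a strict saddle. This point lies in one of the balls $B$ chosen for $\Lambda$; let $\eta$ and $X$ be associated with that ball. For large $k$ we have $x_k\in B$ and $\eta_k\le\eta$, so (2.2) and (2.3) imply (A.3) at every Lanczos step. The tail of the sequence is then a trapped orbit, and $x_k\in X\subset W$, a contradiction.

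Thus the limit, if it exists, is a second order point. If the control is on, the finiteness of $J$ gives $\sum\|g_k\|<\infty$, and by (A.2) the limit does exist.

*Case 2: $J$ is infinite.* Then the control is on and $S_k\to\infty$. Let $k'$ be the first element of $J$ with $k'\ge k$. The interval $(S_{k-1},S_{k'-1}]$ contains no $\tau_i$, so its length tends to zero. By (A.1) and (A.2), for large $k$,
$$\|x_{k'}-x_k\|\le C(S_{k'-1}-S_{k-1})\to0.$$
Hence every limit point of $\{x_k\}$ is a limit point of $\{x_k\}_{k\in J}$.

By Lemma A.1 and (2.5), $\min\{0,\mu(x_k)\}\to0$ along $J$. If some limit point were a strict saddle, infinitely many $x_k$ with $k\in J$ would lie in one of the chosen balls $B'$. They do not lie in $Y$, so Lemma A.4 would bound $\mu(x_k)$ above by a negative constant, a contradiction. This proves (a).

(b) The set $\Gamma$ of limit points is compact, and it is connected because $x_{k+1}-x_k\to0$. If the stationary points in $\Omega_0$ form a totally disconnected set, $\Gamma$ is a single point and (a) applies.

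Suppose instead that $f$ has the KL property. Since $f$ is constant on the compact set $\Gamma$, a single function $\varphi$ serves for all points sufficiently close to $\Gamma$ [2, Lemma 6]. By concavity and (A.1), for large $k$,
$$\varphi(f(x_k)-f_*)-\varphi(f(x_{k+1})-f_*)\ge c_0\,\varphi'(f(x_k)-f_*)\|g_k\|^2\ge c_0\|g_k\|.$$
Summing gives $\sum\|g_k\|<\infty$. Hence $J$ is finite, $d_k=0$ for large $k$, and the sequence converges by (A.2). Its limit is a second order point by (a).

(c) A stationary point with nonsingular Hessian is isolated among the stationary points. If it belongs to the connected set $\Gamma$, it is the limit of the sequence. By (a) its Hessian is positive semidefinite, and hence positive definite. ∎
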